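\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb,url}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wh}{\widehat{\mathbf{w}}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{Sketched LASSO in $\log\log$ Many Passes,\\
with a Matching Lower Bound for Worst-Case Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
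We study how many passes over the data a sketching method needs to reach the statistical accuracy of the LASSO. The design is a fixed $n\times d$ matrix with restricted eigenvalue $\kappa$, the signal is $s$-sparse, and $s$, $\kappa$ and the noise level are known. The iterative Hessian sketch uses a number of passes that is logarithmic in the signal-to-noise ratio. We give a polynomial-time method that needs only a {\it doubly logarithmic} number. It denoises the target vector inside the stream, sketches the denoised vector, and solves a compressed LASSO with an enlarged regularization parameter. For Gaussian noise, $P=1+\lceil\log_2\log_2n\rceil$ passes and $O(\kappa^{-1}s\log(dP))$ sketch rows suffice, for any row order fixed in advance. For deterministic noise whose correlation with each feature is at most $\tau$ on every prefix of the stream, and signals of $\ell_1$ norm at most $B$, $O(\log\log(B/\tau))$ passes suffice with a slightly larger sketch. For deterministic noise we also prove that this is {\it optimal among all algorithms}: if $\kappa=1/16$, $s\ge\log_2d$ and $B/\tau\le d$, then with $ds^a$ bits of memory, for any fixed $a\ge5$, the pass complexity is $\Theta(\log(2+\log(B/\tau)/\log s))$. The same bound holds for rounds of communication when the rows are split among machines.
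\end{abstract}

\section{Introduction}
Let $X\in\R^{n\times d}$ be a data matrix, scaled so that its columns have norm at most one, and let $\y=X\bu+\bxi$, where $\bu$ has at most $s$ nonzero entries. The LASSO~\cite{tib} estimates $\bu$ by
\begin{align}\label{eqn:lasso}
\w_*=\arg\min_{\w\in\R^d}\ \frac12\|X\w-\y\|_2^2+2\tau\|\w\|_1 .
\end{align}
If $\|X^\top\bxi\|_\infty\le\tau$ and $X$ has restricted eigenvalue (RE) $\kappa$, then $\|\w_*-\bu\|_2=O(\tau\sqrt s/\kappa)$~\cite{brt}. We call this level of error the {\it statistical precision}. When both $n$ and $d$ are large, neither $X$ nor $X^\top X$ fits in memory, and each pass over the rows is expensive.

Yang, Zhang, Lin and Jin~\cite{yzlj} compress the data to $(AX,A\y)$ with a Johnson--Lindenstrauss (JL) transform $A\in\R^{m\times n}$ and enlarge the regularization parameter to absorb the perturbation. Their error bound is proportional to the residual norm divided by $\sqrt m$. Under Gaussian noise it exceeds the statistical precision by a factor of about $\sqrt{n/m}$. Pilanci and Wainwright~\cite{ihs} showed that, for standard sketches, every estimator based on $(AX,A\y)$ has this loss. Their iterative Hessian sketch (IHS) removes the loss by reading the data repeatedly. Each pass divides the error by a fixed factor, so the number of passes is logarithmic in the signal-to-noise ratio. In the usual scaling it is of order $\log n$.

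{\bf In this paper we show that a pass can take a root of the relative error, where IHS only divides it by a factor.} We also show that under worst-case noise no algorithm with comparable memory does better. The contributions, compared with~\cite{yzlj,ihs}, are the following.
\begin{itemize}
\item {\it Gaussian noise.} With $m=O(\kappa^{-1}s\log(dP))$ rows, our method reaches statistical precision in $P=1+\lceil\log_2\log_2n\rceil$ passes, whatever the size of $\bu$ (Theorem~\ref{thm:gauss}). The RE condition is imposed on the whole matrix only. Any proper part of the stream may be singular.

\item {\it Deterministic noise.} Suppose that $\|\bu\|_1\le B$ and that the bound $\|X^\top\bxi\|_\infty\le\tau$ holds for every prefix of the stream. Then $O(\log\log(B/\tau))$ passes suffice, with a sketch whose size is the previous one raised to any fixed power above one (Theorem~\ref{thm:det}). If the rows are split among machines and the bound holds on each machine and overall, as many rounds suffice with the smaller sketch (Theorem~\ref{thm:dist}).

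\item {\it A matching lower bound.} Let $s\ge\log_2d$ and $B/\tau\le d$. For worst-case bounded noise, every algorithm with $d\cdot\mathrm{poly}(s)$ bits of memory needs $\Omega(\log(\log(B/\tau)/\log s))$ passes or rounds, even when $X$ is square with condition number at most three (Theorem~\ref{thm:lower}). This determines the complexity up to a constant factor (Corollary~\ref{cor:tight}). For polylogarithmic $s$ and $B/\tau=d$ it is $\Theta(\log\log d)$. The lower bound does not apply to Gaussian noise.
\end{itemize}
Section~\ref{sec:rw} discusses earlier work. Section~\ref{sec:main} presents the method and its guarantees, Section~\ref{sec:dist} treats distributed data, and Section~\ref{sec:lower} gives the lower bound. The proofs are in the appendices.

\section{Related Work}\label{sec:rw}
\paragraph{One-Shot Sketches.}
The compressed LASSO was analyzed by Zhou, Lafferty and Wasserman~\cite{zlw}, and non-asymptotically in~\cite{yzlj}. Mai et al.~\cite{mai} bound the sketch size needed to approximate the objective value of sparse regression and of the LASSO. Shashank, Chakraborty and Kar~\cite{sck} extend the LASSO guarantee to block-diagonal sketches of distributed data. {\it All of these methods sketch the noisy target, so they do not reach statistical precision when $m\ll n$.} We retain from~\cite{yzlj} the idea of enlarging the regularization parameter by the size of the gradient error.

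\paragraph{Iterative Methods.}
IHS~\cite{ihs} and its regularized version~\cite{yl} sketch the Hessian and compute an exact gradient in each pass. They converge geometrically, as do proximal gradient methods under restricted strong convexity~\cite{anw,xz}. Averaging the Hessian estimates gives a contraction factor that decreases polynomially with the iteration count~\cite{ndm}, which saves a factor $\log\log$ in a logarithmic bound. {\it We know of no earlier doubly logarithmic bound for this problem.} These methods can continue to the exact minimizer, whereas our acceleration ends at statistical precision. A $\log\log$ number of rounds also appears in adaptive sparse recovery~\cite{ipw}, where the algorithm chooses its own measurements.

\paragraph{Streaming and Distributed Sparse Regression.}
One pass is enough when the stream is homogeneous, for instance when the rows are i.i.d.~\cite{radar,swl}; see~\cite{ys} for recent work. The distributed estimators of~\cite{llst,wksz,jly} likewise assume that the local samples are large and come from one distribution. We make no such assumption. Known lower bounds concern memory below $d$ bits~\cite{sd}, one-pass dense regression~\cite{dks}, or structured classes of distributed optimization algorithms~\cite{as}.

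\paragraph{Tools.}
Our denoiser is an exponentiated gradient method~\cite{kw,gy} with implicit updates~\cite{kb} and a second-order correction, as in~\cite{squint,frs}. What we add is its use as the input to a sketch, and its analysis under noise that is controlled only through prefix sums. The lower bound reduces from pointer chasing~\cite{nw}. It encodes the pointers through hypergraphs of large girth, using tree-supported vectors similar to those in~\cite{kv,gmm}.

\section{A Sketched LASSO with a Denoised Target}\label{sec:main}
\paragraph{Notations:}
The rows $(\x_t,y_t)$, $t=1,\ldots,n$, arrive in the same order in every pass. Each column of $X$ has Euclidean norm at most one, and $2\le d$, $1\le s\le d$. Let $S$ be the support of $\bu$, with $|S|\le s$. The {\it memory} of an algorithm is what it carries from one row to the next. We use two assumptions, with known $\kappa\in(0,1]$ and $\tau>0$.

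\begin{assumption}\label{ass:re}
$\|X\bv\|_2^2\ge\kappa\|\bv\|_2^2$ whenever $\|\bv_{S^c}\|_1\le3\|\bv_S\|_1$.
\end{assumption}

\begin{assumption}\label{ass:noise}
$\big\|\sum_{i\le t}\xi_i\x_i\big\|_\infty\le\tau$ for every $t\le n$.
\end{assumption}

Assumption~\ref{ass:re} is the standard cone form of the RE condition. For $t=n$, Assumption~\ref{ass:noise} is the usual hypothesis on the noise. For independent centered $\sigma$-sub-Gaussian noise, Doob's maximal inequality shows that it holds with probability $1-\delta$ at the usual value $\tau=\sigma\sqrt{2\log(2d/\delta)}$. Throughout we write
\[
\omega=s/\kappa,\qquad L=\log(2d).
\]

In each pass we produce a surrogate target $\p\in\R^n$, one entry at a time. We draw a fresh sketch $A$ and accumulate
\begin{align}\label{eqn:summary}
AX,\qquad A\p,\qquad \g=X^\top(\y-\p).
\end{align}
At the end of the pass we solve
\begin{align}\label{eqn:comp}
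\min_{\w\in\R^d}\ Q(\w)+\lambda\|\w\|_1,\qquad Q(\w)=\frac12\|AX\w-A\p\|_2^2-\g^\top\w .
\end{align}
The output $\wh$ of the pass may be any vector within $\ell_1$ distance $\tau$ of a minimizer. The choice $\p=\y$ gives the method of~\cite{yzlj}. The choice $\p=X\bc$, where $\bc$ is the previous estimate, gives a step of IHS.

\textbf{Geometric Interpretation.}
A direct computation gives
\begin{align}\label{eqn:grad}
\nabla Q(\bu)=-X^\top\bxi-\q,\qquad \q=X^\top(A^\top A-I)(\p-X\bu).
\end{align}
To keep $\bu$ in the polytope $\{\w:\|\nabla Q(\w)\|_\infty\le\lambda/2\}$, we must enlarge $\lambda$ by an amount proportional to $\|\p-X\bu\|_2/\sqrt m$. So the quality of a pass is decided by how well $\p$ predicts $X\bu$. Suppose $\|\bc-\bu\|_1\le\rho$. The IHS choice has prediction error of order $\rho$. But $\|X\bv\|_2^2\le\|\bv\|_1\|X^\top X\bv\|_\infty$, so a large prediction error must correlate with some feature, and the data reveal these correlations up to $\tau$. Removing them leaves an error of order $\sqrt{\tau\rho}$. This is the {\it slow rate} of the LASSO. It needs no RE condition and is therefore available on any part of the data. The sketch sees all the rows, and uses the RE condition to turn the prediction error back into a smaller radius $\rho$.

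\subsection{Denoising in the Stream}\label{sec:filter}
We need to approach the slow rate without storing the rows. Fix a center $\bc$, a radius $\rho>0$ and a temperature $\beta>0$. Let $V_{tj}=\sum_{i\le t}x_{ij}^2\le1$, and define the convex potentials
\begin{align}\label{eqn:pot}
\Psi_t(\g)=\rho\beta\log\sum_{j=1}^d\sum_{\varsigma=\pm1}\exp\left(\frac{\varsigma g_j}{\beta}-LV_{tj}\right).
\end{align}
Start from $\g_0=0$. On reading row $t$, the {\it filter} with parameters $(\bc,\rho,\beta)$ finds a number $p_t$ such that
\begin{align}\label{eqn:filter}
\left|p_t-\x_t^\top\big(\bc+\nabla\Psi_t(\g_t)\big)\right|\le\frac{\tau}{\sqrt n},\qquad\text{where}\quad\g_t=\g_{t-1}+(y_t-p_t)\x_t .
\end{align}
As a function of $p_t$, the expression inside the absolute value has slope in $[1,1+\rho/\beta]$, and its root lies within $\rho$ of $\x_t^\top\bc$. We compute $p_t$ by bisection. The filter stores $O(d)$ numbers, and its final state $\g_n$ is the vector $\g$ of~(\ref{eqn:summary}).

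\subsection{JL Transforms and Running Time}
We take $A$ to have independent entries $\pm1/\sqrt m$. Its columns are drawn as the rows arrive and are never stored. For distributed data we use $A=\mathrm{diag}(A_1,\ldots,A_J)$, with independent blocks of this form that have $m$ rows each. We write $\x^{(j)}$ for the part of a vector $\x\in\R^n$ in block $j$. A stream is the case $J=1$.

\begin{lemma}[JL Lemma]\label{lem:jl}
There is a universal constant $C_0$ such that, for fixed $\x,\e\in\R^n$ and $0<r\le m$, with probability at least $1-2e^{-r}$,
\[
|\langle A\x,A\e\rangle-\langle\x,\e\rangle|\le C_0\sqrt{r/m}\;\|\x\|_2\max_{j\le J}\|\e^{(j)}\|_2 .
\]
\end{lemma}

A pass stores $O(md)$ numbers. Each row costs $O(md)$ operations for the sketch and logarithmically many bisection steps of cost $O(d)$. Problem~(\ref{eqn:comp}) is a convex quadratic program. All our algorithms therefore run in polynomial time.

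\subsection{Theoretical Guarantees}
We say that $\w$ is {\it $\lambda$-accurate} if
\begin{align}\label{eqn:acc}
\|X(\w-\bu)\|_2\le7\lambda\sqrt\omega,\qquad\|\w-\bu\|_2\le\frac{7\lambda\sqrt s}{\kappa},\qquad\|\w-\bu\|_1\le25\lambda\omega .
\end{align}
The standard analysis shows that $\w_*$ is $2\tau$-accurate. Our goal is a $4\tau$-accurate vector. Its optimization error $\|\wh-\w_*\|_2$ is then also at statistical precision. The first lemma below analyzes the compressed problem, and the other two analyze the filter.

\begin{lemma}\label{lem:solve}
There is a universal constant $C_1$ with the following property. Let Assumption~\ref{ass:re} hold, let $\|X^\top\bxi\|_\infty\le\tau$, and let $\p$ be a fixed vector with $\max_j\|(\p-X\bu)^{(j)}\|_2\le\Er$. Let $\Gamma\ge1$, $\delta\in(0,1)$,
\[
m\ge C_1\Gamma\omega\log(2d/\delta),\qquad\lambda\ge2\tau+\frac{\Er}{36\sqrt{\Gamma\omega}} .
\]
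Then with probability at least $1-\delta$, problem~(\ref{eqn:comp}) has a minimizer and $\wh$ is $\lambda$-accurate.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $\bxi\sim N(0,\sigma^2I)$, let $\bc$ be fixed with $\|\bc-\bu\|_1\le\rho$, and let $\beta=\sigma/\sqrt{2L}$. For every $r>0$, with probability at least $1-e^{-r}$ the filter satisfies
\[
\|\p-X\bu\|_2^2\le2\rho\sigma\sqrt{2L}+2\sigma^2r+\tau^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:det}
Let Assumption~\ref{ass:noise} hold, let $\|\bc-\bu\|_1\le\rho$ with $\rho\ge\tau L$, and let $\beta=(16\rho\tau^2/L)^{1/3}$. Then the filter satisfies
\[
\|\p-X\bu\|_2\le4\rho^{2/3}(\tau L)^{1/3}.
\]
\end{lemma}
{\bf Remark:} Neither lemma uses sparsity or an RE condition, and a single row may carry the whole norm of a column. In Lemma~\ref{lem:gauss} the confidence term $\sigma^2r$ is additive. This will let us take a union bound over all sparse centers without increasing the order of the sketch size.

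\begin{thm}[Gaussian Noise]\label{thm:gauss}
Let Assumption~\ref{ass:re} hold and let $\bxi\sim N(0,\sigma^2I)$, with $\sigma>0$ known and $n\ge4$. For $\delta\in(0,1)$ set
\[
P=1+\lceil\log_2\log_2n\rceil,\qquad\ell=\log(8dP/\delta),\qquad\tau=\sigma\sqrt{2\ell},\qquad m\ge C_1\omega\ell .
\]
In pass~$1$ use $\p=\y$ and $\lambda_1=2\tau+\tau\sqrt n/18$. In pass $k+1$, obtain $\bc$ by keeping the $s$ entries of $\wh_k$ of largest magnitude and rounding them to multiples of $\lambda_k/\kappa$. Run the filter with parameters $(\bc,\,51\lambda_k\omega,\,\sigma/\sqrt{2L})$, and use $\lambda_{k+1}=2\tau+\frac13\sqrt{\tau\lambda_k}$. Then with probability at least $1-\delta$, $\wh_P$ is $4\tau$-accurate. In particular,
\[
\|\wh_P-\bu\|_2\le\frac{40\,\sigma\sqrt{s\ell}}{\kappa}.
\]
\end{thm}
{\bf Remark:} If the original columns have norm $\sqrt n$ and the original noise level is $\sigma_0$, then $\sigma=\sigma_0/\sqrt n$. The bound is then the familiar rate $\kappa^{-1}\sigma_0\sqrt{s\ell/n}$. With a sketch of this order, the analysis of IHS gives order $\log n$ passes.

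\begin{thm}[Deterministic Noise]\label{thm:det}
Let Assumptions~\ref{ass:re} and~\ref{ass:noise} hold, and let $\|\bu\|_1\le B$ with $B$ known. Fix $\Gamma\ge1$ and put $W=\sqrt\omega L$. Define
\[
b_0=\max\{B/\tau,4\},\qquad b_{k+1}=2+\Gamma^{-1/2}\min\left\{b_k/4,\ b_k^{2/3}W^{1/3}\right\},\qquad\lambda_k=\tau b_k,
\]
and let $P$ be the first $k\ge1$ with $b_k\le4$. Let $m\ge C_1\Gamma\omega\log(2dP/\delta)$ and $\wh_0=0$. Pass $k+1$ uses $\lambda_{k+1}$. If $b_k\ge64W$, it runs the filter of Lemma~\ref{lem:det} with center $\wh_k$ and radius $25\lambda_k\omega$. Otherwise it uses $\p=X\wh_k$. Then with probability at least $1-\delta$, $\wh_k$ is $\lambda_k$-accurate for all $k\le P$. Moreover $b_k\le8W\,b_0^{(2/3)^k}$, and
\[
P=O\left(\log\left(2+\frac{\log b_0}{\log(2s)}\right)+\frac{\log(\omega L)}{\log(2\Gamma)}\right).
\]
\end{thm}
{\bf Remark:} The second term does not depend on $B/\tau$. It is $O(1/\gamma)$ for $\Gamma=(\omega L)^\gamma$, and $O(\log(\omega L))$ for $\Gamma=1$. The theorem covers any dependent or biased noise that satisfies Assumption~\ref{ass:noise}.

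\section{Distributed Data}\label{sec:dist}
Now let machine $j\le J$ hold a block $(X_j,\y^{(j)})$ of the rows. In a {\it round}, every machine sends one message to a coordinator, who broadcasts a reply. Since a machine can store its own block, the filter can be replaced by a local convex program. Assumption~\ref{ass:noise} is replaced by
\begin{align}\label{eqn:local}
\|X^\top\bxi\|_\infty\le\tau,\qquad\|X_j^\top\bxi^{(j)}\|_\infty\le\tau\quad\text{for all }j\le J .
\end{align}
Start with $\wh_0=0$ and $\lambda_0=\max\{B,4\tau\}$. In round $k+1$, machine $j$ computes
\[
\w_j\in\arg\min\left\{\|X_j\w-\y^{(j)}\|_2^2:\ \|\w-\wh_k\|_1\le25\lambda_k\omega\right\}.
\]
It takes any $\p^{(j)}$ within Euclidean distance $\tau$ of $X_j\w_j$, and sends $A_jX_j$, $A_j\p^{(j)}$ and $X_j^\top(\y^{(j)}-\p^{(j)})$. The coordinator solves~(\ref{eqn:comp}) with $\lambda_{k+1}=2\tau+\frac14\sqrt{\tau\lambda_k/\Gamma}$ and broadcasts $\wh_{k+1}$.

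\begin{thm}[Distributed Data]\label{thm:dist}
Let Assumption~\ref{ass:re} and~(\ref{eqn:local}) hold, let $\|\bu\|_1\le B$, and let $\Gamma\ge1$. Set
\[
P=1+\left\lceil\log_2\max\left\{1,\frac{\log(\lambda_0/\tau)}{\log(64\Gamma)}\right\}\right\rceil,\qquad m\ge C_1\Gamma\omega\log(2dP/\delta).
\]
Then with probability at least $1-\delta$, $\wh_P$ is $4\tau$-accurate.
\end{thm}
{\bf Remark:} Each machine sends $O(md)$ numbers per round. Neither $P$ nor $m$ depends on the number of machines or on how different their blocks are.

\section{A Matching Lower Bound}\label{sec:lower}
By scaling we take $\tau=1$. Call an instance {\it regular} if the following hold:
\begin{itemize}
\item $X\in\R^{d\times d}$ has all singular values in $[1/4,3/4]$, and its columns have $\ell_1$ norm at most $3/4$;
\item $\|\bu\|_0\le s$, $\|\bu\|_1\le B$ and $\|\bxi\|_\infty\le1$.
\end{itemize}
A regular instance satisfies Assumption~\ref{ass:re} with $\kappa=1/16$. It satisfies Assumption~\ref{ass:noise} for every order of the rows, and~(\ref{eqn:local}) for every partition. In this section algorithms may use unlimited computation and randomness.

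\begin{thm}[Lower Bound]\label{thm:lower}
For every integer $a\ge1$ there is $s_0$ with the following property. Let $s\ge\max\{s_0,\log_2d\}$, $B\le d$, $P\ge1$ and $\theta=(8a+8)^{-2P-2}$, and suppose that $B^\theta\ge s$. Then no $P$-pass algorithm with $ds^a$ bits of memory achieves
\[
\|\wh-\bu\|_2\le B^{a\theta}
\]
with probability at least $2/3$ on every regular instance. The same holds for $P$-round protocols with two machines and messages of $ds^a$ bits.
\end{thm}
{\bf Remark:} After $P$ passes the worst-case error is thus at least $B^{\exp(-O(P))}$, as long as this quantity exceeds a polynomial in $s$. Theorem~\ref{thm:det} gives an upper bound of the same form.

The proof hides a chain of pointers in $\bu$, with magnitudes that decrease doubly exponentially. A block of $X$ maps each pointer to the next, up to an error that is charged to the noise. A pointer must range over far more than $d$ values, so it cannot be a single coordinate. We represent it by a sparse vector and read it with an almost dual vector. The next lemma makes the reading error an arbitrarily high power of the inverse sparsity.

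\begin{lemma}\label{lem:dual}
Let $t,D\ge2$, $H\ge1$ and $q\ge4t(Dt)^{2H}$ be integers. There are $N\ge qD/(2t+2)$ distinct vectors $\phi_1,\ldots,\phi_N\in\{0,1\}^q$ with $t+1$ ones each, such that every coordinate equals one in at most $D$ of them, and the following holds. For every $1\le h\le H$ there are $\psi_1,\ldots,\psi_N\in\R^q$, with entries that are integer multiples of $((t+1)t^{h-1})^{-1}$, such that
\[
\langle\psi_i,\phi_i\rangle=1,\qquad|\langle\psi_i,\phi_j\rangle|\le t^{-h}\ \ (j\ne i),\qquad\|\psi_i\|_1\le D^h,\qquad\Big\|\sum_i|\psi_i|\Big\|_\infty\le\frac{2D^h}{t+1}.
\]
\end{lemma}

We also need a form of the pointer chasing bound of Nisan and Wigderson~\cite{nw}. We include a short proof of the version used here.

\begin{lemma}\label{lem:pc}
Let $f_1,\ldots,f_K:[N]\to[N]$ be independent uniformly random functions, and let $i_0=1$ and $i_k=f_k(i_{k-1})$. Alice holds the $f_k$ with odd $k$, and Bob holds those with even $k$. They exchange $K-1$ alternating messages of fixed lengths, $M$ bits in all, and Bob speaks first. For a deterministic protocol, any function of the messages equals $i_K$ with probability at most $1/N+K\sqrt{M/(2N)}$.
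\end{lemma}

To compare the upper and lower bounds, we count memory in bits for both.

\begin{cor}[Pass Complexity]\label{cor:tight}
Fix an integer $a\ge5$. Let $d$ be large, $\log_2d\le s\le d$ and $2\le B\le d$. Consider the instances that satisfy Assumptions~\ref{ass:re} and~\ref{ass:noise} with $\kappa=1/16$ and $\tau=1$, have $\|\bu\|_1\le B$ and $n\le d^{O(1)}$, and whose entries are $O(\log d)$-bit integers over a given common denominator of at most $d^2$. Fix a target error between $448\sqrt s$ and $s^a$. The least $P\ge1$ for which a $P$-pass algorithm with $ds^a$ bits of memory estimates $\bu$ to this error in $\ell_2$, with probability $2/3$, is
\[
\Theta\left(\log\left(2+\frac{\log B}{\log s}\right)\right),
\]
with constants depending on $a$. The same holds for rounds with $J\ge2$ machines and messages of $ds^a$ bits, under~(\ref{eqn:local}) in place of Assumption~\ref{ass:noise}.
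\end{cor}

\section{Conclusions}
Sketching a denoised target changes the convergence of the sketched LASSO from geometric to doubly exponential, until statistical precision is reached. For worst-case noise with bounded prefix correlations, and memory $d\cdot\mathrm{poly}(s)$, the resulting number of passes is optimal in the range of Corollary~\ref{cor:tight}. We do not claim optimality for Gaussian noise. In particular, we leave open whether a polynomial-time algorithm with this memory can handle Gaussian noise in a constant number of passes under Assumption~\ref{ass:re} alone. We also leave open whether the additive term in Theorem~\ref{thm:det} can be removed for $\Gamma=1$.

\appendix
\section{Proofs of main theorems}
In the upper bounds, the vector $\p$ of a pass depends only on the data and on earlier sketches. We may therefore condition on these and apply Lemma~\ref{lem:solve} to the fresh sketch.

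\subsection{Proof of Theorem~\ref{thm:gauss}}
The numbers $\lambda_k$ are deterministic and at least $2\tau$. Let $\mathcal C_k$ be the set of $s$-sparse vectors whose entries are multiples of $\lambda_k/\kappa$ and whose $\ell_1$ distance from $\bu$ is at most $51\lambda_k\omega$. This set does not depend on the noise. Once a support of size $s$ is chosen, each entry has at most $102s+1$ possible values. Hence $|\mathcal C_k|\le(103sd)^s\le e^{3s\ell}$.

Apply Lemma~\ref{lem:gauss} with $r=(3s+1)\ell$ to each $\bc\in\mathcal C_k$. With probability at least $1-e^{-\ell}$, the filter satisfies, for all these centers at once,
\begin{align}\label{eqn:unif}
\|\p-X\bu\|_2^2\le102\lambda_k\omega\tau+(3s+2)\tau^2\le144\lambda_k\omega\tau .
\end{align}
Gaussian tail bounds give $\|X^\top\bxi\|_\infty\le\tau$ with probability at least $1-2de^{-\ell}$. They also give $\|\bxi\|_2\le\sigma\sqrt n+\tau\le2\tau\sqrt n$ with probability at least $1-e^{-\ell}$. These two bounds, and~(\ref{eqn:unif}) for all $k<P$, fail with total probability at most $(2d+P)e^{-\ell}\le\delta/2$. Fix a noise vector for which they all hold.

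We apply Lemma~\ref{lem:solve} in each pass, with $\Gamma=1$ and failure probability $\delta/(2P)$. In pass~$1$ we may take $\Er=2\tau\sqrt n$, so $\wh_1$ is $\lambda_1$-accurate. Suppose that $\wh_k$ is $\lambda_k$-accurate. Keeping its $s$ largest entries gives a best $s$-sparse approximation in $\ell_1$, so it moves $\wh_k$ by at most $\|\wh_k-\bu\|_1\le25\lambda_k\omega$. Rounding moves it by at most $\lambda_k\omega$ more. Thus $\bc\in\mathcal C_k$. By~(\ref{eqn:unif}) we may take $\Er=12\sqrt{\lambda_k\omega\tau}$, and $\wh_{k+1}$ is $\lambda_{k+1}$-accurate.

Finally, $b_k=\lambda_k/\tau$ satisfies $b_1\le n$ and $b_{k+1}=2+\sqrt{b_k}/3\le\max\{4,\sqrt{b_k}\}$. Hence $b_P\le\max\{4,n^{2^{1-P}}\}=4$. The last claim follows from $28\sqrt2\le40$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}
Since $\|X\bu\|_2\le\|\bu\|_1\le\lambda_0$, the vector $\wh_0=0$ is $\lambda_0$-accurate. Suppose that $\wh_k$ is $\lambda_k$-accurate. We claim that the next pass satisfies
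\[
\|\p-X\bu\|_2\le\Er:=36\tau\sqrt\omega\,\min\left\{b_k/4,\ b_k^{2/3}W^{1/3}\right\}.
\]
If $b_k<64W$, the minimum is its first term, and $\|X(\wh_k-\bu)\|_2\le7\lambda_k\sqrt\omega\le\Er$. If $b_k\ge64W$, the minimum is its second term. In this case $\rho=25\lambda_k\omega\ge\tau L$, and Lemma~\ref{lem:det} gives
\[
\|\p-X\bu\|_2\le4(25\lambda_k\omega)^{2/3}(\tau L)^{1/3}\le36(\lambda_k\omega)^{2/3}(\tau L)^{1/3}=\Er .
\]
Since $\lambda_{k+1}=2\tau+\Er/(36\sqrt{\Gamma\omega})$, Lemma~\ref{lem:solve} shows that $\wh_{k+1}$ is $\lambda_{k+1}$-accurate, except with probability $\delta/P$.

It remains to bound the sequence. Put $G=8W\ge8$. For $b\ge G$ we have $2+b^{2/3}W^{1/3}\le b^{2/3}G^{1/3}$. By monotonicity, $b_{k+1}\le\max\{b_k,G\}^{2/3}G^{1/3}$, and induction gives $b_k\le G\,b_0^{(2/3)^k}$. So $b_k\le G^2$ as soon as $(3/2)^k\ge\log b_0/\log G$. From such a $k$ on we use $b_{i+1}\le2+b_i/(4\sqrt\Gamma)$, which gives
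\[
b_{k+j}\le\frac83+G^2(4\sqrt\Gamma)^{-j}\le4\qquad\text{for}\quad j=\left\lceil\frac{2\log G}{\log(4\sqrt\Gamma)}\right\rceil .
\]
Since $\sqrt{2s}\le G\le8\omega L$, the bound on $P$ follows. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}
As before, $\wh_0$ is $\lambda_0$-accurate. If $\wh_k$ is $\lambda_k$-accurate, then $\bu$ is feasible for each local program. First-order optimality of $\w_j$ gives
\[
\|X_j(\w_j-\bu)\|_2^2\le\langle X_j^\top\bxi^{(j)},\w_j-\bu\rangle\le50\tau\lambda_k\omega .
\]
Thus $\|\p^{(j)}-X_j\bu\|_2\le\Er:=9\sqrt{\tau\lambda_k\omega}$ for every $j$. By Lemma~\ref{lem:solve}, $\wh_{k+1}$ is $\lambda_{k+1}$-accurate except with probability $\delta/P$. The numbers $b_k=\lambda_k/\tau$ satisfy $b_{k+1}=2+\frac14\sqrt{b_k/\Gamma}\le\max\{4,\sqrt{b_k}\}$. Hence $b_{P-1}\le64\Gamma$, and $b_P\le4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Parameters.}
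Put $\alpha=2a+2$, $K=2P+1$, $t=\lfloor\sqrt s\rfloor$ and $D=t^\alpha$, so that $\theta=(4\alpha)^{-K-1}$. We take $s_0$ large in terms of $a$; in particular $t\ge12$. Since $d\ge B\ge s$, the dimension $d$ is large too. The hypotheses give $(4\alpha)^{K+1}\le\log B/\log s\le s$, so $K+1\le\log_2s$. For $0\le k\le K$ define
\[
\nu_k=(4\alpha)^{K-k}\left\lfloor\frac{\log B}{2(4\alpha)^K\log t}\right\rfloor,\qquad B_k=t^{\nu_k}.
\]
Because $\theta\log B\ge\log s\ge2\log t$, the argument of the floor is at least $4\alpha$. Therefore
\[
\nu_k\ge4\alpha,\qquad B_0^2\le B,\qquad B_K\ge B^{\alpha\theta}\ge B^{a\theta}.
\]
Let $q=\lfloor d/(K+1)\rfloor$ and $H=2\nu_1$. Then
\[
4t(Dt)^{2H}=4t^{4(\alpha+1)\nu_1+1}\le4t^{6\alpha\nu_1}=4B_0^{3/2}\le4d^{3/4}\le q .
\]
So Lemma~\ref{lem:dual} applies. Let $\phi_1,\ldots,\phi_N$ be its vectors, and let $\psi^{(k)}_i$ be the dual vectors for $h=2\nu_k$, $1\le k\le K$.

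\paragraph{The instance.}
Take $f_k$ and $i_k$ as in Lemma~\ref{lem:pc}. Divide the coordinates into blocks $0,\ldots,K$ of size $q$ and a remainder. Define
\[
Z_k=\frac{B_k}{B_{k-1}}\sum_{i=1}^N\phi_{f_k(i)}\big(\psi^{(k)}_i\big)^\top,\qquad1\le k\le K .
\]
Let $Z\in\R^{d\times d}$ have $Z_k$ in block position $(k,k-1)$ and zeros elsewhere. Set
\[
X=\tfrac12(I-Z),\qquad\y=\tfrac12(B_0\phi_{i_0},0,\ldots,0),\qquad\bu=(B_0\phi_{i_0},B_1\phi_{i_1},\ldots,B_K\phi_{i_K},0).
\]
Then $\|\bu\|_0=(K+1)(t+1)\le s$ and $\|\bu\|_1\le2(t+1)B_0\le B$.

Each entry of $\sum_i\phi_{f_k(i)}$ is binomial with mean at most $D$. By the Chernoff bound it exceeds $6D$ with probability at most $2^{-6D}$. There are at most $d\le2^s\le2^D$ such entries over all $k$. So with probability at least $0.99$,
\begin{align}\label{eqn:load}
\Big\|\sum_i\phi_{f_k(i)}\Big\|_\infty\le6D\qquad\text{for all }k .
\end{align}
We check that the instance is regular on this event. By Lemma~\ref{lem:dual}, the columns of $Z_k$ have $\ell_1$ norm at most $2D^{2\nu_k}B_k/B_{k-1}$. By~(\ref{eqn:load}), its rows have $\ell_1$ norm at most
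\[
6D^{2\nu_k+1}\frac{B_k}{B_{k-1}}=6t^{\alpha-(2\alpha-1)\nu_k}\le\frac6t\le\frac12 .
\]
So every row and column of $Z$ has $\ell_1$ norm at most $1/2$, and hence $\|Z\|_2\le1/2$. This gives the conditions on $X$. The noise $\bxi=\y-X\bu$ vanishes on block $0$ and on the remainder. On block $k\ge1$ it equals
\[
\frac12\left(B_{k-1}Z_k\phi_{i_{k-1}}-B_k\phi_{i_k}\right)=\frac{B_k}2\sum_{i\ne i_{k-1}}\big\langle\psi_i^{(k)},\phi_{i_{k-1}}\big\rangle\,\phi_{f_k(i)} .
\]
By~(\ref{eqn:load}), its entries are at most $3DB_kt^{-2\nu_k}=3t^{\alpha-\nu_k}\le1$ in absolute value.

\paragraph{The reduction.}
The rows in block $k\ge1$ depend only on $f_k$, and all other rows are fixed. Give the odd blocks to Alice and the remaining rows to Bob. In the stream, place Bob's rows first. A $P$-pass algorithm yields $2P=K-1$ alternating messages, namely its memory states at the end of each player's rows. The last message determines the output. A $P$-round protocol also yields $2P$ alternating messages, since both players can simulate the coordinator. In either case the total length is $M\le Kds^a$.

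Distinct vectors $\phi_i$ have the same number of ones and are at distance at least $\sqrt2$. Since $B^{a\theta}\le B^{\alpha\theta}/s\le B_K/2$, an estimate with $\|\wh-\bu\|_2\le B^{a\theta}$ determines $i_K$ by nearest-neighbor decoding of block $K$. A successful algorithm therefore finds $i_K$ with probability at least $2/3-0.01$. By averaging, we can fix its random bits without lowering this probability. On the other hand, $N\ge dD/(4(K+1)(t+1))$, so
\[
\frac{K^2M}{N}\le\frac{4(K+1)^4(t+1)s^a}{t^{2a+2}}\le\frac{4(\log_2s)^4(t+1)^{2a+1}}{t^{2a+2}} .
\]
For large $s_0$ this is less than $0.02$, and $N\ge10$. Lemma~\ref{lem:pc} then bounds the probability of finding $i_K$ by $0.2$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}
For the upper bound, apply Theorem~\ref{thm:det} or Theorem~\ref{thm:dist} with $\Gamma=s$ and $\delta=1/3$. Since $L=O(s)$, the number of passes or rounds is as claimed, and $m=O(s^3)$. The error is at most $28\sqrt s/\kappa=448\sqrt s$. The tolerances allowed for $\p$ and $\wh$ let us choose their entries with $O(\log d)$ bits. The stored quantities $\sqrt mAX$, $\sqrt mA\p$, $\g$ and $V_{tj}$ are then exact sums with $O(\log d)$ bits per entry. In total this is $O(ds^4)\le ds^a$ bits.

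For the lower bound, the instances of Theorem~\ref{thm:lower} have entries of size at most $d$ and common denominator $2(t+1)B_0t^H\le d^2$, which depends only on the parameters. An error of at most $s^a$ in $P$ passes or rounds thus forces $B^\theta<s$. This means $(8a+8)^{2P+2}>\log B/\log s$, which together with $P\ge1$ gives the claim. \qed

\section{Proofs of Lemmas}
\subsection{Proof of Lemma~\ref{lem:jl}}
The deviation is $1/m$ times a sum of $mJ$ independent centered variables
\[
\langle\epsilon,\x^{(j)}\rangle\langle\epsilon,\e^{(j)}\rangle-\langle\x^{(j)},\e^{(j)}\rangle,
\]
one for each row of each block, where $\epsilon$ is a vector of random signs. A product of two sub-Gaussian variables is sub-exponential, so each term has $\psi_1$ norm $O(K_j)$, where $K_j=\|\x^{(j)}\|_2\|\e^{(j)}\|_2$. By Bernstein's inequality~\cite[Theorem 2.8.1]{ver}, with probability at least $1-2e^{-r}$ the deviation is
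\[
O\Big(\sqrt{r/m}\,\big(\textstyle\sum_jK_j^2\big)^{1/2}+(r/m)\max_jK_j\Big).
\]
Now use $r\le m$ and $\sum_jK_j^2\le\|\x\|_2^2\max_j\|\e^{(j)}\|_2^2$. \qed

\subsection{Proof of Lemma~\ref{lem:solve}}
Apply Lemma~\ref{lem:jl} to each column of $X$, with $\e=\p-X\bu$ and $r=\log(4d/\delta)$. For large $C_1$, with probability at least $1-\delta/2$ we get $\|\q\|_\infty\le\Er/(72\sqrt{\Gamma\omega})$. By~(\ref{eqn:grad}), this gives
\begin{align}\label{eqn:half}
\|\nabla Q(\bu)\|_\infty\le\lambda/2 .
\end{align}

Let $k=\lceil64\omega\rceil+1$. The vectors $X\z$ with $k$-sparse $\z$ lie in at most $d^k$ subspaces of dimension at most $k$. Take a $1/4$-net of at most $9^k$ points on the unit sphere of each subspace. Apply Lemma~\ref{lem:jl} to the net points, with $\x=\e$ and $r=k\log(9d)+\log(4/\delta)$. The norm of a quadratic form on a subspace is at most twice its largest absolute value on such a net. So for large $C_1$, with probability at least $1-\delta/2$,
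\[
\tfrac12\|X\z\|_2^2\le\|AX\z\|_2^2\le\tfrac32\|X\z\|_2^2\qquad\text{for all $k$-sparse }\z .
\]
We extend the lower bound by the transfer argument of Oliveira~\cite{oli}. The matrix $M=X^\top A^\top AX-\frac12X^\top X$ is nonnegative on $k$-sparse vectors and has diagonal entries at most one. Given $\bv\ne0$, draw $j$ with probability $|v_j|/\|\bv\|_1$ and form the $j$th coordinate vector multiplied by $\|\bv\|_1\mathrm{sign}(v_j)$. Let $\z$ be the average of $k$ independent such vectors. Then $0\le\E\,\z^\top M\z\le(1-1/k)\bv^\top M\bv+\|\bv\|_1^2/k$, and hence
\begin{align}\label{eqn:transfer}
\|AX\bv\|_2^2\ge\frac12\|X\bv\|_2^2-\frac{\|\bv\|_1^2}{64\omega}\qquad\text{for all }\bv .
\end{align}

By~(\ref{eqn:half}) and convexity, the objective in~(\ref{eqn:comp}) is at least a constant plus $\frac\lambda2\|\w\|_1$, so it has a minimizer. Write any minimizer as $\bu+\bv$. Its optimality condition gives
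\begin{align*}
\|AX\bv\|_2^2&=\langle\nabla Q(\bu+\bv)-\nabla Q(\bu),\bv\rangle\\
&\le\lambda\big(\|\bu\|_1-\|\bu+\bv\|_1\big)+\frac\lambda2\|\bv\|_1\le\frac{3\lambda}2\|\bv_S\|_1-\frac\lambda2\|\bv_{S^c}\|_1 .
\end{align*}
So $\bv$ lies in the cone of Assumption~\ref{ass:re}, and $\|\bv\|_1\le4\|\bv_S\|_1\le4\sqrt\omega\|X\bv\|_2$. Together with~(\ref{eqn:transfer}), this yields
\[
\tfrac14\|X\bv\|_2^2\le\|AX\bv\|_2^2\le\tfrac32\lambda\sqrt\omega\|X\bv\|_2 .
\]
Therefore $\|X\bv\|_2\le6\lambda\sqrt\omega$, $\|\bv\|_2\le6\lambda\sqrt s/\kappa$ and $\|\bv\|_1\le24\lambda\omega$. Moving by $\tau\le\lambda$ in $\ell_1$ adds at most $\lambda$ to each of these norms, which gives~(\ref{eqn:acc}). \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
We begin with notation that is also used in the next proof. Let $e_t=p_t-\x_t^\top\bu$ and $\Phi_t(\g)=\Psi_t(\g)-(\bu-\bc)^\top\g$. The filter~(\ref{eqn:filter}) becomes
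\begin{align}\label{eqn:rec}
\g_t=\g_{t-1}+(\xi_t-e_t)\x_t,\qquad\left|e_t-\x_t^\top\nabla\Phi_t(\g_t)\right|\le\tau/\sqrt n .
\end{align}
Since $V_{nj}\le1$, we have $\Psi_n(\g)\ge\rho\|\g\|_\infty-\rho\beta L$. With $\|\bu-\bc\|_1\le\rho$, this gives
\begin{align}\label{eqn:ends}
\Phi_0(0)=\rho\beta L,\qquad\Phi_n(\g)\ge-\rho\beta L\quad\text{for all }\g .
\end{align}

Condition on $\xi_1,\ldots,\xi_{t-1}$, and let $F(z)=\Phi_t(\g_{t-1}+z\x_t)$. This function is convex and Lipschitz. The function $e\mapsto\frac12e^2+F(\xi_t-e)$ is $1$-strongly convex, and by~(\ref{eqn:rec}) its derivative at $e_t$ is at most $\tau/\sqrt n$ in absolute value. Thus
\begin{align}\label{eqn:prox}
\frac12e_t^2+\Phi_t(\g_t)\le\inf_z\left\{F(z)+\frac12(\xi_t-z)^2\right\}+\frac{\tau^2}{2n}.
\end{align}
We use the Bobkov--G\"otze dual form~\cite{bg} of Talagrand's transportation inequality~\cite{tal}. It states that, for $\xi\sim N(0,\sigma^2)$,
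\[
\E\exp\left(\frac1{\sigma^2}\inf_z\left\{F(z)+\frac12(\xi-z)^2\right\}\right)\le\exp\left(\frac{\E F(\xi)}{\sigma^2}\right).
\]
It is usually stated for bounded $F$ and extends to Lipschitz $F$ by truncation. By the choice of $\beta$, we have $\E\exp(\pm\xi x_{tj}/\beta)=\exp(Lx_{tj}^2)$. Jensen's inequality for the logarithm in~(\ref{eqn:pot}) then gives $\E F(\xi)\le\Phi_{t-1}(\g_{t-1})$. Combining these facts with~(\ref{eqn:prox}), we see that
\[
\exp\left(\frac1{\sigma^2}\left[\frac12\sum_{i\le t}e_i^2+\Phi_t(\g_t)-\frac{t\tau^2}{2n}\right]\right)
\]
is a supermartingale. By Markov's inequality and~(\ref{eqn:ends}), with probability at least $1-e^{-r}$,
\[
\frac12\sum_te_t^2\le2\rho\beta L+\frac{\tau^2}2+\sigma^2r .
\]
Substituting $\beta=\sigma/\sqrt{2L}$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:det}}
We follow the potential along the noise-free state $\g_t^\circ=-\sum_{i\le t}e_i\x_i$. By~(\ref{eqn:rec}) and Assumption~\ref{ass:noise}, $\|\g_t-\g_t^\circ\|_\infty\le\tau$. Let $\pi_t$ and $\pi_t^\circ$ be the probability distributions on pairs $(j,\varsigma)$ that are proportional to the summands of~(\ref{eqn:pot}) at $\g_t$ and at $\g_t^\circ$. Thus
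\[
\x_t^\top\nabla\Psi_t(\g_t)=\rho\sum_{j,\varsigma}\pi_t(j,\varsigma)\,\varsigma x_{tj},
\]
and likewise for $\g_t^\circ$. Put $v_t=\sum_{j,\varsigma}\pi_t^\circ(j,\varsigma)x_{tj}^2$.

From time $t-1$ to time $t$, the exponent of the pair $(j,\varsigma)$ along the noise-free state changes by $-\varsigma e_tx_{tj}/\beta-Lx_{tj}^2$. Convexity of the log-sum-exp function, applied at the {\it new} exponents, gives
\begin{align}\label{eqn:step}
\Phi_t(\g_t^\circ)-\Phi_{t-1}(\g_{t-1}^\circ)\le-e_t\,\x_t^\top\nabla\Phi_t(\g_t^\circ)-\rho\beta Lv_t .
\end{align}
The condition $\rho\ge\tau L$ implies $\beta\ge2\tau$. Hence
\[
|\pi_t-\pi_t^\circ|\le(e^{2\tau/\beta}-1)\pi_t^\circ\le(4\tau/\beta)\pi_t^\circ
\]
entrywise. By~(\ref{eqn:rec}) and the Cauchy--Schwarz inequality,
\[
\left|\x_t^\top\nabla\Phi_t(\g_t^\circ)-e_t\right|\le\frac\tau{\sqrt n}+\frac{4\rho\tau}\beta\sqrt{v_t}.
\]
Insert this into~(\ref{eqn:step}), and use $|e_t|z\le e_t^2/4+z^2$ for each of the two terms. We obtain
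\[
\Phi_t(\g_t^\circ)-\Phi_{t-1}(\g_{t-1}^\circ)\le-\frac12e_t^2+\frac{\tau^2}n+\left(\frac{16\rho^2\tau^2}{\beta^2}-\rho\beta L\right)v_t .
\]
The coefficient of $v_t$ is zero by the choice of $\beta$. Summing over $t$ and using~(\ref{eqn:ends}),
\[
\sum_te_t^2\le4\rho\beta L+2\tau^2\le(4\cdot16^{1/3}+2)\,\rho^{4/3}(\tau L)^{2/3}\le16\rho^{4/3}(\tau L)^{2/3}.
\]
The second inequality uses $\rho\ge\tau$ and $L\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
We first build a $(t+1)$-uniform hypergraph on $q$ vertices by the usual greedy method for large girth. Distances and cycles refer to the bipartite incidence graph of vertices and edges. As long as possible, add an edge whose $t+1$ vertices have degree less than $D$ and pairwise distances at least $4H$. All degrees stay at most $D$, and no cycle of length at most $4H$ is created.

At most $(Dt)^{2H}$ vertices lie at distance less than $4H$ from a given vertex. Suppose that at least $q/2$ vertices have degree less than $D$. Then we can choose the vertices of a new edge one by one, because $t(Dt)^{2H}<q/2$. So when the process ends, more than $q/2$ vertices have degree $D$, and the number of edges is $N\ge qD/(2t+2)$. Let $\phi_i$ be the indicator vector of edge $i$.

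Given $h\le H$, define for each vertex $v$
\[
\psi_i(v)=\frac{(-1)^{l-1}}{(t+1)t^{l-1}}\qquad\text{if $v$ is at distance $2l-1$ from edge $i$, with }1\le l\le h,
\]
and $\psi_i(v)=0$ otherwise. Then $\langle\psi_i,\phi_i\rangle=1$. Let edge $j$ be at distance $2l$ from edge $i$, with $1\le l\le h$. Exactly one vertex of $j$ is at distance $2l-1$ from $i$, since two such vertices would give a cycle of length at most $4l$. The other $t$ vertices are at distance $2l+1$. If $l<h$, their values cancel that of the first vertex, and $\langle\psi_i,\phi_j\rangle=0$. If $l=h$, only the first vertex contributes, and $|\langle\psi_i,\phi_j\rangle|\le t^{-h}$. Edges that are farther away do not meet the support of $\psi_i$.

At distance $2l-1$ from an edge there are at most $(t+1)(Dt)^{l-1}$ vertices. Hence $\|\psi_i\|_1\le\sum_{l\le h}D^{l-1}\le D^h$. At distance $2l-1$ from a vertex there are at most $D(Dt)^{l-1}$ edges. Hence $\sum_i|\psi_i(v)|\le\sum_{l\le h}D^l/(t+1)\le2D^h/(t+1)$. \qed

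\subsection{Proof of Lemma~\ref{lem:pc}}
Let $\mu_k$ be the $k$th message. It is sent by the holder of $f_{k+1}$. Define the histories
\[
\mathcal H_k=(\mu_1,f_1,\ldots,\mu_k,f_k),\qquad\mathcal H_k'=(\mathcal H_{k-1},\mu_k).
\]
Each item in a history is a function of the earlier items and of one player's input. So the two inputs are independent given any history, and revealing an item leaves the conditional law of the other player's input unchanged.

Let $\varepsilon_k$ be the expected total variation distance between the law of $i_k$ given $\mathcal H_{k-1}$ and the uniform law. Then $\varepsilon_1=0$. Fix $1\le k<K$. Let $T(i)\in[0,1]$ be the total variation distance between the law of $f_{k+1}(i)$ given $\mathcal H_k'$ and the uniform law. Revealing $f_k$ determines $i_k$ and does not change the law of $f_{k+1}$, so $\varepsilon_{k+1}=\E\,T(i_k)$. Revealing $\mu_k$ does not change the law of $i_k=f_k(i_{k-1})$. Therefore
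\[
\varepsilon_{k+1}\le\varepsilon_k+\E\,\frac1N\sum_iT(i)\le\varepsilon_k+\left(\frac1{2N}\sum_iI\big(f_{k+1}(i);\mathcal H_k'\big)\right)^{1/2},
\]
by Pinsker's and Jensen's inequalities. The values $f_{k+1}(i)$ are independent, and $f_{k+1}$ is independent of $f_1,\ldots,f_{k-1}$. Hence
\[
\sum_iI\big(f_{k+1}(i);\mathcal H_k'\big)\le I(f_{k+1};\mathcal H_k')=I(f_{k+1};\mu_1,\ldots,\mu_k\mid f_1,\ldots,f_{k-1})\le M .
\]
It follows that $\varepsilon_K\le K\sqrt{M/(2N)}$. A function of the messages is determined by $\mathcal H_{K-1}$, so it equals $i_K$ with probability at most $1/N+\varepsilon_K$. \qed

\end{document}
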